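# Convergence of a Line Search Steering Method under RCPLD, with a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search exact penalty method of Byrd, Lopez-Calva and Nocedal adjusts its penalty parameter by steering rules. Its convergence theorem rests on the Mangasarian–Fromovitz constraint qualification. We prove the theorem for the same method under the weaker relaxed constant positive linear dependence condition (RCPLD), assuming continuously differentiable data, bounded iterates, and bounded, uniformly positive definite Hessian approximations. We also prove a converse. Every constraint system that violates RCPLD has a reformulation, with two more variables, on which the method with backtracking factor 1/2 converges to a non-KKT point for a suitable objective and initialization. Thus RCPLD is the weakest condition that suffices for the theorem and is inherited by these reformulations.

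## 1 Introduction

Exact penalty methods are often applied to nonlinear programs with redundant constraints or inconsistent linearizations. Their success depends on whether the penalty parameter settles at a finite value. The steering rules of Byrd, Nocedal and Waltz [8] choose this parameter by comparing each step with the best available progress toward linearized feasibility.

Byrd, Lopez-Calva and Nocedal [7] built these rules into a line search sequential quadratic programming (SQP) method. Their main result (Theorem 3.12 of the 2009 preprint, whose numbering we use) has two cases. If the penalty parameter is bounded, every limit point is a KKT point or an infeasible stationary point. Otherwise, some limit point is an infeasible stationary point or violates the Mangasarian–Fromovitz constraint qualification (MFCQ). The same qualification appears in the later analyses of Burke, Curtis and Wang [6] and of Oztoprak and Byrd [14]. A single redundant equation destroys MFCQ at every feasible point, and the second case then gives no information about optimality.

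Weaker qualifications have been used in other settings. Qi and Wei [15] and Andreani et al. [3] obtain KKT limit points for general SQP schemes under conditions of constant rank type. They assume that the linearizations are consistent and that the search directions tend to zero along a subsequence. Methods based on augmented Lagrangians reach KKT points under still weaker conditions, such as cone continuity or a local error bound [1, 4, 10, 13]. Those results allow the penalty parameter to diverge.

In this paper we show that MFCQ can be replaced in the theorem of [7] by the relaxed constant positive linear dependence condition (RCPLD) of Andreani et al. [2]. This condition follows from MFCQ and from the constant rank qualification, and it holds for all affine constraints. As in [7], the iterates are assumed bounded and the Hessian approximations bounded and uniformly positive definite. We need only one continuous derivative instead of two, and we assume nothing about the consistency of the linearizations or the search directions.

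We then prove a converse. From any failure of RCPLD we construct a reformulation of the constraints, an objective, and a run with backtracking factor 1/2 that converges to a non-KKT point. It follows that the weaker qualifications of [1, 3, 4] do not suffice for this method. The cause is the pair of rules that enforce linearized feasibility. If they are switched off above a fixed penalty value, a local error bound is enough.

Section 2 states the algorithm, and Section 3 analyzes its convergence. Section 4 contains the converse and four examples. The last example shows that, when the penalty parameter diverges, the conclusion cannot be extended to all limit points.

## 2 The Line Search Penalty Method

Consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I, \tag{2.1}
$$

with $x\in\mathbb R^n$, finitely many constraints, and feasible set $\mathcal F$. We write $\|\cdot\|$ for the Euclidean norm and $[t]^-=\max\{-t,0\}$. The constraint violation and the penalty function are

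$$
v(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}[c_i(x)]^-,\qquad \phi_\pi(x)=f(x)+\pi v(x).
$$

Let $m(x;d)$ be obtained from $v(x)$ by replacing each $c_i(x)$ with $c_i(x)+\nabla c_i(x)^Td$. Given an iterate $x_k$ and a symmetric positive definite matrix $W_k$, put $m_k(d)=m(x_k;d)$ and

$$
q_k^f(d)=f(x_k)+\nabla f(x_k)^Td+\tfrac12d^TW_kd,\qquad q_k^\pi(d)=q_k^f(d)+\pi m_k(d).
$$

Let $d_k(\pi)$ be the minimizer of $q_k^\pi$, and let $d_k^{\rm LP}$ minimize $m_k$ subject to $\|d\|_\infty\le\Delta_k$. The corresponding model reductions are

$$
D_k(\pi)=q_k^\pi(0)-q_k^\pi(d_k(\pi)),\qquad \theta_k=m_k(0)-m_k(d_k^{\rm LP}).
$$

The method of [7] is as follows. To *raise* the penalty parameter means to increase it by at least $\rho$.

**Algorithm I**

Data: $x_1$; $\pi_1,\rho>0$; $0<\epsilon_2<\epsilon_1<1$; $\tau,\eta\in(0,1)$; $0<\Delta_{\min}\le\Delta_{\max}$.

For $k=1,2,\dots$

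1. Compute $d_k(\pi_k)$. Stop if it is zero and $v(x_k)=0$.
2. Put $\pi_+=\pi_k$. If $m_k(d_k(\pi_k))=0$, go to Step 6.
3. Choose $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$ and compute $d_k^{\rm LP}$. Stop if $v(x_k)>0$ and $\theta_k=0$.
4. (a) If $m_k(d_k^{\rm LP})=0$, raise $\pi_+$ so that $m_k(d_k(\pi_+))=0$.

   (b) Otherwise raise $\pi_+$, if necessary, so that
$$m_k(0)-m_k(d_k(\pi_+))\ge\epsilon_1\theta_k. \tag{2.2}$$
5. Raise $\pi_+$, if necessary, so that
$$D_k(\pi_+)\ge\epsilon_2\pi_+\theta_k. \tag{2.3}$$
6. Put $\pi_{k+1}=\pi_+$, $d_k=d_k(\pi_+)$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
$$\phi_{\pi_+}(x_k)-\phi_{\pi_+}(x_k+\alpha d_k)\ge\eta\alpha D_k(\pi_+). \tag{2.4}$$

The statement in [7] also admits $\epsilon_1=1$, but the analysis there divides by $1-\epsilon_1$. We exclude this value.

Lemmas 3.4 and 3.5 of [7] and their proofs show that Steps 4 and 5 can be completed and that $m_k(d_k(\pi))$ is nonincreasing in $\pi$. These facts concern only the convex models. Strong convexity gives

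$$
D_k(\pi)\ge\tfrac12d_k(\pi)^TW_kd_k(\pi). \tag{2.5}
$$

The line search terminates trivially if $d_k=0$, and otherwise by (2.5) and (3.2) below.

The optimality conditions for $d=d_k(\pi)$ provide multipliers such that

$$
\nabla f(x_k)+W_kd=\sum_i\lambda_i\nabla c_i(x_k),\qquad \|\lambda\|_\infty\le\pi,\qquad \lambda_{\mathcal I}\ge0, \tag{2.6}
$$

with $\lambda_i=0$ for each inequality whose linearization is strictly satisfied at $d$. When $m_k(d)=0$, these conditions are also sufficient for $d=d_k(\pi)$.

## 3 Convergence Analysis

Whenever iterates appear in this section, we suppose that Algorithm I generates an infinite sequence and that the following conditions hold.

**Assumptions I.**

A1. The functions $f$ and $c_i$ are continuously differentiable, and $\{x_k\}$ is bounded.

A2. The eigenvalues of all $W_k$ lie in an interval $[\mu_{\min},\mu_{\max}]$ with $\mu_{\min}>0$.

An *infeasible stationary point* is a point at which $v$ is positive and all its directional derivatives are nonnegative. The function

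$$
\underline\theta(x)=v(x)-\min\{m(x;d):\|d\|_\infty\le\Delta_{\min}\}
$$

is continuous, and $\underline\theta(x_k)\le\theta_k\le v(x_k)$. The convex function $m(x;\cdot)$ has the same directional derivatives at $0$ as $v$ has at $x$. Hence $x$ is stationary for $v$ exactly when $\underline\theta(x)=0$.

Let $G$ be a bound on $\|\nabla f(x_k)\|$. For each $r$ there is an $R$, independent of $k$ and $\pi$, such that

$$
\|d_k(\pi)\|\le R\quad\text{whenever } m_k \text{ has a minimizer } s \text{ with } \|s\|\le r. \tag{3.1}
$$

Indeed, $d=d_k(\pi)$ then satisfies $q_k^f(d)\le q_k^f(s)$, so $\frac12\mu_{\min}\|d\|^2-G\|d\|\le Gr+\frac12\mu_{\max}r^2$.

The first three results adapt arguments of [7], including its scaled penalty function, to continuously differentiable data.

**Lemma 3.1** *For all $R,\epsilon>0$, only finitely many iterations satisfy both $\|d_k\|\le R$ and $D_k(\pi_{k+1})\ge\epsilon\pi_{k+1}$.*

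**Proof.** Consider such an iteration and write $\pi=\pi_{k+1}$. The gradients are uniformly continuous on bounded sets. Hence there is a function $\omega$, independent of $k$, with $\omega(\alpha)\to0$ as $\alpha\downarrow0$, such that for $\alpha\in(0,1]$

$$
\begin{aligned}
\phi_\pi(x_k+\alpha d_k)&\le q_k^\pi(\alpha d_k)+(1+\pi)\alpha\omega(\alpha)\\
&\le\phi_\pi(x_k)-\alpha D_k(\pi)+(1+\pi)\alpha\omega(\alpha).
\end{aligned}\tag{3.2}
$$

The second inequality uses convexity of $q_k^\pi$. Thus (2.4) holds whenever $(1+1/\pi_1)\omega(\alpha)\le(1-\eta)\epsilon$. It follows that $\alpha_k\ge\bar\alpha$ at these iterations, for some constant $\bar\alpha>0$.

Define $\psi_k=(f(x_k)-\inf_jf(x_j))/\pi_k+v(x_k)\ge0$. Since $\pi_{k+1}\ge\pi_k$, condition (2.4) gives, at every iteration,

$$
\psi_k-\psi_{k+1}\ge\eta\alpha_kD_k(\pi_{k+1})/\pi_{k+1}\ge0.
$$

Each iteration described in the lemma lowers $\psi_k$ by at least $\eta\bar\alpha\epsilon$. This can happen only finitely often. □

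**Theorem 3.2** *If $\{\pi_k\}$ is bounded, every limit point of $\{x_k\}$ is a KKT point or an infeasible stationary point.*

**Proof.** We have $\pi_k=\bar\pi$ for all large $k$. Since $q_k^{\bar\pi}(d_k)\le q_k^{\bar\pi}(0)$,

$$
\tfrac12\mu_{\min}\|d_k\|^2-G\|d_k\|\le\bar\pi v(x_k),
$$

so $\{d_k\}$ is bounded. Lemma 3.1 gives $D_k(\bar\pi)\to0$, and (2.5) gives $d_k\to0$.

Let $x_k\to x_*$ along a subsequence. If $x_*$ is feasible, we pass to the limit in (2.6). The multipliers are bounded, and those of constraints inactive at $x_*$ eventually vanish. Hence $x_*$ is a KKT point.

If $x_*$ is infeasible, then $m_k(d_k)\to v(x_*)>0$. Step 5 is therefore reached for all large $k$ in the subsequence, and $\underline\theta(x_k)\le D_k(\bar\pi)/(\epsilon_2\bar\pi)\to0$. Thus $\underline\theta(x_*)=0$. □

**Lemma 3.3** *If $x_*$ is not stationary for $v$, it has a neighborhood in which the penalty parameter is raised only finitely often.*

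**Proof.** Choose a neighborhood on which $\underline\theta\ge\zeta>0$. The vectors $d_k^{\rm LP}$ are bounded, and $q_k^f\ge f(x_k)-G^2/(2\mu_{\min})$. So there is a constant $\nu$ with $q_k^f(d_k^{\rm LP})-q_k^f(d)\le\nu$ for all $k$ and $d$. From $q_k^\pi(d_k(\pi))\le q_k^\pi(d_k^{\rm LP})$ we obtain

$$
m_k(0)-m_k(d_k(\pi))\ge\theta_k-\nu/\pi,\qquad D_k(\pi)\ge\pi\theta_k-\nu. \tag{3.3}
$$

In the neighborhood, (2.2) and (2.3) therefore hold for every penalty value of at least $\nu/((1-\epsilon_1)\zeta)$.

Suppose the parameter is raised there at infinitely many iterations. Then $\pi_k\to\infty$, and all but finitely many of these iterations execute Step 4(a). In that case $d_k^{\rm LP}$ minimizes $m_k$, so (3.1) bounds $d_k$. Step 5 gives $D_k(\pi_{k+1})\ge\epsilon_2\zeta\pi_{k+1}$. This contradicts Lemma 3.1. □

We turn to a feasible point $x_*$, with active set $\mathcal A=\{i\in\mathcal I:c_i(x_*)=0\}$. Choose $\mathcal B\subseteq\mathcal E$ so that $\{\nabla c_i(x_*)\}_{i\in\mathcal B}$ is a basis for the span of the equality gradients. Call $J\subseteq\mathcal A$ *degenerate* if

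$$
\sum_{i\in\mathcal B\cup J}\bar\lambda_i\nabla c_i(x_*)=0\quad\text{for some }\bar\lambda\ne0\text{ with }\bar\lambda_J\ge0. \tag{3.4}
$$

Following [2], *RCPLD holds at $x_*$* if, for all $x$ near $x_*$:

(R1) $\{\nabla c_i(x)\}_{i\in\mathcal E}$ has rank $|\mathcal B|$;

(R2) $\{\nabla c_i(x)\}_{i\in\mathcal B\cup J}$ is linearly dependent for every degenerate $J$.

For $J\subseteq\mathcal A$, let $K(x,J)$ be the cone of vectors

$$
w=\sum_{i\in\mathcal E\cup J}\lambda_i\nabla c_i(x),\qquad\lambda_J\ge0.
$$

Let $\Lambda(x,J,w)$ be the least value of $\|\lambda\|_\infty$ in such a representation of $w$. The next lemma is an elementary restatement of RCPLD. Its forward direction is the Carathéodory argument used in [2].

**Lemma 3.4** *RCPLD holds at $x_*$ if and only if there is a constant $H$ such that, for all $x$ near $x_*$,*

$$
\Lambda(x,J,w)\le H\|w\|\qquad\text{for all } J\subseteq\mathcal A,\ w\in K(x,J). \tag{3.5}
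$$

**Proof.** Assume RCPLD. Near $x_*$, the gradients indexed by $\mathcal B$ remain a basis for the span of the equality gradients. Apply Carathéodory's theorem modulo this span. It represents $w\in K(x,J)$ by linearly independent gradients indexed by $\mathcal B\cup J'$, with $J'\subseteq J$ and $\lambda_{J'}\ge0$. By (R2), $J'$ is not degenerate.

For nondegenerate $J'$, the norm of $\sum_{\mathcal B\cup J'}\lambda_i\nabla c_i(x_*)$ is positive on the compact set $\{\|\lambda\|_\infty=1,\ \lambda_{J'}\ge0\}$. There are finitely many such $J'$. By continuity, a common lower bound $1/H$ holds for all $x$ near $x_*$, which proves (3.5).

Conversely, suppose (R1) fails at points $\xi_j\to x_*$. For large $j$, the matrix whose columns are the equality gradients at $\xi_j$ has rank above $|\mathcal B|$. Its $(|\mathcal B|+1)$st singular value $s_j$ is positive and tends to zero. Every representation of a corresponding unit left singular vector has $\|\lambda\|\ge1/s_j$. So (3.5) fails with $J=\emptyset$.

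Suppose instead that (R1) holds near $x_*$, but (R2) fails at $\xi_j\to x_*$ for a fixed degenerate $J$. Take $\bar\lambda$ from (3.4), and note that $\bar\lambda_J\neq0$. The vectors $w_j=\sum_{\mathcal B\cup J}\bar\lambda_i\nabla c_i(\xi_j)$ tend to zero. By (R1) and linear independence, every representation of $w_j$ over $\mathcal E\cup J$ has $\lambda_J=\bar\lambda_J$. Again (3.5) fails. □

A *local error bound* holds at $x_*$ if $\operatorname{dist}(x,\mathcal F)\le\kappa v(x)$ for some $\kappa$ and all $x$ near $x_*$. The following result is known [2, 11], and we include a short proof.

**Lemma 3.5** *RCPLD implies a local error bound.*

**Proof.** Let $x$ be near $x_*$ and let $y$ be a nearest feasible point. Then $y$ is also near $x_*$, so its active set $J$ lies in $\mathcal A$. Let $y_j$ minimize

$$
\|y'-x\|^2+\|y'-y\|^2+j\sum_{\mathcal E}c_i(y')^2+j\sum_{\mathcal I}([c_i(y')]^-)^2
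$$

over $y'$. Comparison with $y'=y$ shows that $\{y_j\}$ is bounded and that each limit point $\bar y$ is feasible, with $\|\bar y-x\|^2+\|\bar y-y\|^2\le\|y-x\|^2$. Hence $y_j\to y$.

For large $j$, stationarity gives $2y_j-x-y\in K(y_j,J)$. Applying (3.5) and passing to the limit, we get

$$
y-x=\sum_{\mathcal E\cup J}\lambda_i\nabla c_i(y),\qquad\lambda_J\ge0,\qquad\|\lambda\|_\infty\le H\|y-x\|.
$$

For $i\in\mathcal E\cup J$ we have $\nabla c_i(y)^T(y-x)=-c_i(x)+o(\|y-x\|)$ as $x\to x_*$. Therefore

$$
\|y-x\|^2\le H\|y-x\|\,\big(v(x)+o(\|y-x\|)\big),
$$

and $\|y-x\|\le2Hv(x)$ near $x_*$. □

The error bound is enough to control Step 5.

**Lemma 3.6** *Suppose a local error bound holds at $x_*$. There are a neighborhood of $x_*$ and a number $\bar\pi$ such that, for $x_k$ in this neighborhood and $\pi\ge\bar\pi$,*

$$
\min_dm_k(d)\le\tfrac12v(x_k),\qquad D_k(\pi)\ge\epsilon_2\pi v(x_k).
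$$

**Proof.** Let $x_k+s$ be a nearest feasible point, so that $\|s\|\le\kappa v(x_k)$. Continuous differentiability gives $m_k(s)=o(\|s\|)$ as $x_k$ approaches $x_*$. In a small neighborhood we thus have $\|s\|\le1$ and $m_k(s)\le\frac12(1-\epsilon_2)v(x_k)$. This proves the first inequality. Moreover,

$$
D_k(\pi)\ge q_k^\pi(0)-q_k^\pi(s)\ge\big[\tfrac12(1+\epsilon_2)\pi-(G+\mu_{\max})\kappa\big]v(x_k).
$$

The second inequality follows with $\bar\pi=2(G+\mu_{\max})\kappa/(1-\epsilon_2)$. □

Step 4 is harder to control. The argument in [7] shows that $m_k(d_k(\pi))=0$ for large $\pi$. Under RCPLD this may be impossible at every infeasible point (Example 1). We instead bound the relative error with which $d_k(\pi)$ minimizes $m_k$.

**Lemma 3.7** *Suppose RCPLD holds at $x_*$, and write $\ell_k=\min_dm_k(d)$. There is a constant $C$ such that, for all $x_k$ near $x_*$ and all $\pi>0$,*

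$$
m_k(d_k(\pi))-\ell_k\le\frac C\pi\,m_k(d_k(\pi)). \tag{3.6}
$$

**Proof.** Write $l_i(d)=c_i(x_k)+\nabla c_i(x_k)^Td$. Let $\hat m_k$ be the sum of the terms of $m_k$ indexed by $\mathcal E\cup\mathcal A$.

*Part (i): the active constraints.* The function $\hat m_k$ is polyhedral and nonnegative, so it has a minimizer $\hat d$. Put $\beta_i=l_i(\hat d)$ for $i\in\mathcal E$ and $\beta_i=\min\{l_i(\hat d),0\}$ for $i\in\mathcal A$. Then $\sum|\beta_i|=\min\hat m_k$. The polyhedron

$$
P=\{p:\ l_i(p)=\beta_i,\ i\in\mathcal E;\quad l_i(p)\ge\beta_i,\ i\in\mathcal A\}
$$

contains $\hat d$ and consists of minimizers of $\hat m_k$.

We derive a bound of Hoffman type [12]. Let $p$ be the projection of an arbitrary $d$ onto $P$. Then $p-d\in K(x_k,J)$, where $J=\{i\in\mathcal A:l_i(p)=\beta_i\}$. With the multipliers supplied by (3.5),

$$
\|p-d\|^2=\sum_{\mathcal E\cup J}\lambda_i(\beta_i-l_i(d))\le H\|p-d\|\,\big(\min\hat m_k+\hat m_k(d)\big).
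$$

Consequently

$$
\|p-d\|\le2Hm_k(d). \tag{3.7}
$$

*Part (ii): the inactive constraints.* Let $s$ be the projection of $0$ onto $P$. By (3.7), $\|s\|\le2Hv(x_k)$. In a small neighborhood of $x_*$ we therefore have $\|s\|\le1$ and $l_i(s)\ge\delta$ for all $i\in\mathcal I\setminus\mathcal A$, with a fixed $\delta>0$. Thus $s$ minimizes $m_k$, and $\ell_k=\min\hat m_k$.

Now let $d=d_k(\pi)$, with projection $p$. By (3.1), $\|d\|\le R$. Projection is nonexpansive, so $\|p-s\|\le R$. Let $M$ be a common Lipschitz constant of the functions $m_k$, and put

$$
\gamma=m_k(p)\le(1+2HM)m_k(d),\qquad p'=\frac{\delta p+\gamma s}{\delta+\gamma}.
$$

For $i\in\mathcal I\setminus\mathcal A$ we have $l_i(p)\ge-\gamma$ and $l_i(s)\ge\delta$, so $l_i(p')\ge0$. Since $p'\in P$, it follows that $m_k(p')=\ell_k$. Also $\|p'\|\le R+1$, and

$$
\|p'-d\|\le2Hm_k(d)+R\gamma/\delta\le C_1m_k(d),
$$

where $C_1=2H+R(1+2HM)/\delta$.

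*Part (iii): comparison.* Since $q_k^\pi(d)\le q_k^\pi(p')$,

$$
\pi\,(m_k(d)-\ell_k)\le q_k^f(p')-q_k^f(d)\le\big(G+\mu_{\max}(R+1)\big)C_1m_k(d).
$$

This is (3.6). □

**Lemma 3.8** *Suppose RCPLD holds at $x_*$. There are a neighborhood of $x_*$ and a number $\bar\pi$ such that $\pi_{k+1}=\pi_k$ whenever $x_k$ lies in this neighborhood and $\pi_k\ge\bar\pi$.*

**Proof.** By Lemma 3.5 we may choose a neighborhood in which Lemmas 3.6 and 3.7 both apply. Enlarge the threshold of Lemma 3.6 so that $\bar\pi\ge2C/(1-\epsilon_1)$. For $d=d_k(\pi_k)$, inequality (3.6) gives $m_k(d)\le2\ell_k$.

If $\ell_k=0$, the algorithm passes from Step 2 to Step 6. If $\ell_k>0$, Step 4(a) does not apply. Lemma 3.6 gives $\ell_k\le v(x_k)-\ell_k$, and by definition $\theta_k\le v(x_k)-\ell_k$. Using (3.6) again,

$$
m_k(0)-m_k(d)\ge v(x_k)-\ell_k-\frac{2C}{\pi_k}\ell_k\ge\Big(1-\frac{2C}{\pi_k}\Big)(v(x_k)-\ell_k)\ge\epsilon_1\theta_k.
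$$

So (2.2) holds at $\pi_k$. Condition (2.3) holds by Lemma 3.6, because $\theta_k\le v(x_k)$. □

These lemmas yield our convergence theorem.

**Theorem 3.9** *Let Algorithm I generate an infinite sequence under Assumptions I, and let $\mathcal K=\{k:\pi_{k+1}>\pi_k\}$.*

*(a) If $\{\pi_k\}$ is bounded, every limit point of $\{x_k\}$ is a KKT point or an infeasible stationary point.*

*(b) If $\pi_k\to\infty$, then $\{x_k\}_{k\in\mathcal K}$ has a limit point. Each of its limit points is an infeasible stationary point or a feasible point at which RCPLD fails.*

*In particular, suppose that no limit point of $\{x_k\}$ is an infeasible stationary point and that RCPLD holds at every feasible limit point. Then $\pi_k$ is eventually constant, and all limit points are KKT points.*

**Proof.** Part (a) is Theorem 3.2. In part (b), $\mathcal K$ is infinite, so a limit point exists by A1. Let $x_*$ be any such point. Every neighborhood of $x_*$ contains infinitely many iterates at which the parameter is raised, and $\pi_k\to\infty$ along them. If $x_*$ is infeasible, Lemma 3.3 shows that it is stationary for $v$. If it is feasible, Lemma 3.8 shows that RCPLD fails. The last assertion follows because its hypotheses exclude case (b). □

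The proof uses more than an error bound only in Step 4. This suggests relying on Step 5 alone once the parameter is large. A test of that kind is also the sole steering condition in the method of Cartis, Gould and Toint [9].

**Corollary 3.10** *Fix $\Pi>0$, and modify Algorithm I by omitting Step 4 whenever $\pi_k>\Pi$. For this method, Theorem 3.9 holds with the local error bound in place of RCPLD.*

**Proof.** Step 5 can still be completed: (2.3) is automatic if $\theta_k=0$, and otherwise it holds for large $\pi_+$ by (3.3). The proofs of Lemma 3.1, Theorem 3.2 and Lemma 3.3 remain valid. If $\pi_k\to\infty$, then eventually only Step 5 raises the parameter, so Lemma 3.6 takes the place of Lemma 3.8. □

## 4 A Converse and Examples

We now ask whether a weaker condition could replace RCPLD for the unmodified algorithm. Analogous questions are answered in [4] for approximate KKT sequences and in [1] for augmented Lagrangian multipliers. Our answer is stated in terms of the following reformulations.

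Introduce scalar variables $t,z$, and write $y=(x,t,z)$ and $u=u(y)=z-t^2$. Let $a:\mathbb R\to\mathbb R^n$ and $b_i:\mathbb R\to\mathbb R$ be $C^\infty$ functions that vanish at zero, and put

$$
\tilde c_i(y)=c_i(x+a(u))+b_i(u).
$$

We call the system

$$
\tilde c_i(y)=0,\ i\in\mathcal E,\qquad\tilde c_i(y)\ge0,\ i\in\mathcal I,\qquad u(y)=0 \tag{4.1}
$$

a *lifting* of the constraints of (2.1). The last equation removes the shifts $a$ and $b_i$, so the feasible set is the product of $\mathcal F$ and a parabola. A feasible point $x_*$ corresponds to $y_*=(x_*,0,0)$.

We shall use the constant rank of the subspace component condition (CRSC) of [3], which is weaker than RCPLD. It requires $\{\nabla c_i(x)\}_{i\in\mathcal E\cup J_-}$ to have constant rank near $x_*$, where $J_-=\{i\in\mathcal A:-\nabla c_i(x_*)\in K(x_*,\mathcal A)\}$.

**Lemma 4.1** *If MFCQ, RCPLD or CRSC holds at $x_*$, the same condition holds at $y_*$ in every lifting.*

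**Proof.** Put $\xi=x+a(u)$, which tends to $x_*$ as $y\to y_*$. For certain scalars $\beta_i(y)$,

$$
\nabla\tilde c_i(y)=(\nabla c_i(\xi),0,0)+\beta_i(y)\nabla u(y),\qquad\nabla u(y)=(0,-2t,1).
$$

Thus $\sum\lambda_i\nabla\tilde c_i(y)+\lambda_0\nabla u(y)=0$ exactly when $\sum\lambda_i\nabla c_i(\xi)=0$ and $\lambda_0=-\sum\lambda_i\beta_i(y)$. The coefficient $\lambda_0$ belongs to an equation and has no sign restriction.

The active inequalities, the degenerate sets and $J_-$ are therefore unchanged. Each family of lifted gradients, together with $\nabla u$, has rank one more than the original family at $\xi$. This proves the claim for RCPLD and CRSC. It also covers MFCQ, which is equivalent to having $\mathcal B=\mathcal E$ and no degenerate set. □

**Theorem 4.2** *Let the $c_i$ be continuously differentiable and let $x_*\in\mathcal F$. The following are equivalent.*

*(a) RCPLD holds at $x_*$.*

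*(b) For every lifting and every continuously differentiable objective, each infinite run of Algorithm I that satisfies A2 and converges to $y_*$ has bounded penalty parameters.*

*(c) For each such run, $y_*$ is a KKT point.*

*More precisely, suppose RCPLD fails. Let $\tau=1/2$, and fix any admissible $\rho,\epsilon_1,\epsilon_2,\eta,\Delta_{\min},\Delta_{\max}$. Then there are a lifting, a $C^\infty$ objective, and a run with $W_k=I$ and $\pi_{k+1}=10\pi_k$ that converges to $y_*$, although $y_*$ is not a KKT point.*

**Proof.** Lemma 4.1 and Theorem 3.9 show that (a) implies (b) and (c). It remains to prove the last assertion.

We use the original constraints to force an increase of the penalty parameter at every iteration. The line search then takes summable steps along the parabola, a form of the jamming known from feasible direction methods [16].

*Part (i): the path.* Choose a power of two $\sigma_1\le1/32$ with $\frac32\sigma_1^2\le\Delta_{\min}$. Define

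$$
\sigma_k=2^{1-k}\sigma_1,\qquad t_k=-2\sigma_k,\qquad u_k=\sum_{j\ge k}\sigma_j^2\prod_{i=k}^j(1-\sigma_i)^{-1},
$$

and put $z_k=t_k^2+u_k$ and $y_k=(x_*,t_k,z_k)$. Since $\prod_{i\ge k}(1-\sigma_i)\ge1-2\sigma_k\ge15/16$, we have

$$
t_{k+1}=t_k+\sigma_k,\qquad u_{k+1}=(1-\sigma_k)u_k-\sigma_k^2,\qquad\tfrac43\sigma_k^2\le u_k\le\tfrac32\sigma_k^2. \tag{4.2}
$$

In the $(t,z)$ plane, set

$$
f_0(t,z)=-t-\tfrac43t^3+t^2(z-t^2),\qquad e_k=(1,\,2t_k-u_k),\qquad\gamma_k=t_k^2+2t_k-u_k.
$$

Differentiating with respect to $(t,z)$ at $(t_k,z_k)$ gives

$$
u_k+\nabla u^Te_k=0,\qquad\nabla f_0+e_k=\gamma_k\nabla u,\qquad|\gamma_k|\le1. \tag{4.3}
$$

Choose $L>0$ so that $|f_0((t_k,z_k)+\alpha e_k)-f_0(t_k,z_k)|\le L\alpha$ for all $k$ and all $\alpha\in[0,1]$. Put $\pi_1=\max\{1,\rho,L/\sigma_1\}$ and $\pi_{k+1}=10\pi_k$. Then $\pi_{k+1}\ge\pi_k+\rho$ and $\pi_{k+1}\sigma_k\ge10L$.

*Part (ii): the problem.* Let $\delta_k=2^{-k^2}$. By Lemma 3.4, inequality (3.5) fails for every $H$ in every neighborhood of $x_*$. Since $\Lambda$ is positively homogeneous in $w$, there are points $\xi_k$, sets $J_k\subseteq\mathcal A$ and vectors $w_k\in K(\xi_k,J_k)$ with

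$$
\Lambda(\xi_k,J_k,w_k)=\pi_{k+1},\qquad\|w_k\|\le\delta_k,\qquad\|\xi_k-x_*\|\le\delta_k. \tag{4.4}
$$

We take $\xi_k$ so close to $x_*$ that $|c_i(\xi_k)|\le\delta_k$ on $\mathcal E\cup\mathcal A$ and $c_i(\xi_k)>0$ on $\mathcal I\setminus\mathcal A$. Define

$$
b_{k,i}=\begin{cases}-c_i(\xi_k),&i\in\mathcal E\cup J_k,\\ \delta_k-c_i(\xi_k),&i\in\mathcal A\setminus J_k,\\ 0,&i\in\mathcal I\setminus\mathcal A.\end{cases}
$$

Let $\chi$ be a $C^\infty$ function supported in $(1,2)$ and equal to one on a neighborhood of $[4/3,3/2]$. The functions $\chi_k(u)=\chi(u/\sigma_k^2)$ have disjoint supports. Put

$$
a=\sum_k(\xi_k-x_*)\chi_k,\qquad b_i=\sum_kb_{k,i}\chi_k,\qquad w=\sum_kw_k\chi_k.
$$

For fixed $j$, the $j$th derivative of the $k$th term is $O(4^{jk}2^{-k^2})$. All differentiated series converge uniformly, so these functions are $C^\infty$. They vanish at zero, and by (4.2) they are constant near each $u_k$. We use the lifting (4.1) with the objective

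$$
\tilde f(y)=f_0(t,z)+w(u)^T(x-x_*).
$$

At $y_k$, the functions $\tilde c_i$ vanish for $i\in\mathcal E\cup J_k$ and are positive otherwise. The total violation at $y_k$ is therefore $u_k$.

*Part (iii): the steering rules.* Suppose iteration $k$ starts at $y_k$ with parameter $\pi_k$. Near $y_k$ the functions $\tilde c_i$ depend only on $x$. The subproblem thus separates into an $x$ part and a $(t,z)$ part. By (4.3) and (2.6), the second part has solution $e_k$ for every $\pi\ge1$.

The first part minimizes $w_k^Td+\frac12\|d\|^2+\pi\tilde m(d)$, where $\tilde m$ is the linearized violation of the $\tilde c_i$. By (2.6) and (4.4), its solution is zero if and only if $\pi\ge\pi_{k+1}$.

Every $d$ with $\tilde m(d)=0$ satisfies $w_k^Td\ge0$, because $w_k\in K(\xi_k,J_k)$. A nonzero solution must therefore have $\tilde m(d)>0$. Hence the test in Step 2 fails at $\pi_k$.

The step $(0,0,-u_k)$ satisfies all linearized constraints, and $u_k\le\Delta_{\min}$. So $\theta_k=u_k>0$, and Step 4(a) is executed. The value $10\pi_k$ meets its requirement and gives $d_k=(0,e_k)$. By (4.3),

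$$
D_k(\pi_{k+1})=r_k+\pi_{k+1}u_k,\qquad r_k=\tfrac12\|e_k\|^2+\gamma_ku_k.
$$

Since $|t_k|\le1/16$ and $u_k\le3/2048$, we have $0\le r_k\le1$. Thus (2.3) holds without a further increase.

*Part (iv): the line search.* Along the search direction we have $x=x_*$, so $\tilde f=f_0$, and

$$
u(y_k+\alpha d_k)=(1-\alpha)u_k-\alpha^2.
$$

For $2\sigma_k\le\alpha\le1$, the total violation exceeds its value at $y_k$ by at least

$$
\alpha^2-2u_k\ge\alpha^2/4\ge\alpha\sigma_k/2.
$$

The penalty function then increases by at least $\alpha(\pi_{k+1}\sigma_k/2-L)>0$. These steplengths are rejected.

For $\alpha=\sigma_k$, the trial point is $y_{k+1}$, by (4.2). Since $t_k$ increases and $t_k^2u_k$ decreases with $k$, the objective falls by at least $\sigma_k$. The violation falls by at least $\sigma_ku_k$. The penalty function therefore falls by at least

$$
\sigma_k(1+\pi_{k+1}u_k)\ge\sigma_kD_k(\pi_{k+1}),
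$$

and this steplength is accepted.

By induction the algorithm generates $\{y_k\}$, which converges to $y_*$. At $y_*$ every constraint gradient has zero $t$ component, whereas $\partial\tilde f/\partial t=-1$. So $y_*$ is not a KKT point. □

It follows that any constraint qualification that is inherited by liftings and can replace RCPLD in Theorem 3.9 must imply RCPLD.

**Example 1.** Let $r(x)=\|x\|^2-1$, and impose $r(x)=0$ and $r(x)^2=0$. MFCQ fails at every feasible point. The linearizations are inconsistent at every infeasible point, because $r+\nabla r^Td=0$ implies $r^2+2r\nabla r^Td=-r^2$.

The gradients have rank one near the sphere, so RCPLD holds. The only infeasible stationary point is the origin. Under Assumptions I, unless the origin is a limit point, Theorem 3.9 shows that the penalty parameter settles and every limit point is a KKT point. □

**Example 2.** The scalar constraints $x\ge0$, $-x\ge0$, $x^2\ge0$ satisfy CRSC at zero: all three belong to $J_-$, and their gradients have rank one everywhere. RCPLD fails, since the third gradient vanishes only at zero.

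Lemma 4.1 and Theorem 4.2 give a $C^\infty$ problem in three variables on which Algorithm I converges to a non-KKT point satisfying CRSC. For such data, CRSC implies the constant positive generator condition, cone continuity and the local error bound [3, 4]. None of these can replace RCPLD in Theorem 3.9. □

The last two examples are polynomial and use $W_k=I$. They rely on the following observation. If the linearized constraints have a solution with $\|d\|_\infty\le\Delta_k$, then Step 2 or Step 4(a) produces a direction with zero linearized violation, and Step 5 preserves this property. Hence $d_k$ is the classical SQP step, whatever the sizes of the penalty increases.

**Example 3.** Consider

$$
\text{minimize } x\quad\text{subject to}\quad z\ge0,\qquad x^2-z\ge0.
$$

At $(x,0)$ with $0<x\le1$, the linearized constraints are $0\le d_z\le x^2+2xd_x$, and the SQP step is $(-x/2,0)$. The full step is feasible and lowers the objective by $x/2$. The model reduction is $x/2-x^2/8$, so the step is accepted. The iterates converge to the origin, which is not a KKT point.

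A vanishing nonnegative combination of the gradients at the origin has equal multipliers, and the sum of the two constraint functions is never negative. The origin is therefore pseudonormal, and hence quasinormal, in the sense of [5]. These conditions cannot replace RCPLD either. □

**Example 4.** The concluding section of the preprint [7] asserts that *all* limit points are KKT points, infeasible stationary points, or points where MFCQ fails. This goes beyond its Theorem 3.12, and the following problem shows that it is false:

$$
\begin{aligned}
\text{minimize }\ &x\\
\text{subject to }\ &h(z)=z+z^2=0,\\
&g(x,z)=(1+x)h(z)^2+3x^2-2x^3\ge0.
\end{aligned}
$$

Take $\Delta_{\min}\ge1$, and start at $(0,z_1)$ with $z_1>0$ and $h(z_1)\le(1-\eta)/2$.

The linearized equation gives $d_z=-h/(1+2z)$. A full step leads to $z_+=z^2/(1+2z)>0$, with $h(z_+)=d_z^2\le h^2$. For $x\in\{0,1\}$ the inequality is satisfied, so $v=h$. Write $\pi=\pi_{k+1}$.

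At $x=0$, given the linearized equation, the linearized inequality becomes $h^2(d_x-1)\ge0$. The SQP step has $d_x=1$, and the first component of (2.6) gives $\pi\ge2/h^2$. The model reduction is at most $\pi h$. The full step lowers $\phi_\pi$ by at least

$$
\pi(h-h^2)-1\ge\pi h\,(1-\tfrac32h)\ge\eta\pi h,
$$

so it is accepted.

At $x=1$, the linearized inequality becomes $1+h^2(d_x-2)\ge0$, and the SQP step has $d_x=-1$. The model reduction is at most $\frac12+\pi h$. The actual reduction is at least $1+\pi h(1-h)$, so this step is also accepted.

Thus $x$ alternates between $0$ and $1$, while $z\to0$. At the feasible limit point $(1,0)$ only the equation is active, and its gradient is $(0,1)$. MFCQ holds there, but the objective gradient is $(1,0)$, so the point is not a KKT point. □

In Examples 3 and 4, adding the bound $x\ge-1$ gives the problem a solution and leaves the iterates unchanged.

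## 5 Final Remarks

Under Assumptions I, the line search steering method can drive its penalty parameter to infinity only by approaching an infeasible stationary point or a feasible point at which RCPLD fails. This extends the theory of [7] to problems on which MFCQ fails throughout the feasible set.

Theorem 4.2 shows that RCPLD is the weakest such condition among those inherited by liftings. It does not say that RCPLD is necessary for each fixed formulation. Example 4 shows that Theorem 3.9(b) cannot be extended to all limit points. When only a local error bound is available, Corollary 3.10 recovers the convergence theorem by switching off Step 4 at large penalty values.

## References

[1] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*, 2025; revised 2026.

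[2] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. *Mathematical Programming*, 135:255–273, 2012.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22:1109–1135, 2012.

[4] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences. *SIAM Journal on Optimization*, 26:96–110, 2016.

[5] D. P. Bertsekas and A. E. Ozdaglar. Pseudonormality and a Lagrange multiplier theory for constrained optimization. *Journal of Optimization Theory and Applications*, 114:287–343, 2002.

[6] J. V. Burke, F. E. Curtis, and H. Wang. A sequential quadratic optimization algorithm with rapid infeasibility detection. *SIAM Journal on Optimization*, 24:839–872, 2014.

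[7] R. H. Byrd, G. Lopez-Calva, and J. Nocedal. A line search exact penalty method using steering rules. *Mathematical Programming*, 133:39–73, 2012. Cited from the preprint of January 11, 2009.

[8] R. H. Byrd, J. Nocedal, and R. A. Waltz. Steering exact penalty methods for nonlinear programming. *Optimization Methods and Software*, 23:197–213, 2008.

[9] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM Journal on Optimization*, 21:1721–1739, 2011.

[10] P. E. Gill, V. Kungurtsev, and D. P. Robinson. A stabilized SQP method: global convergence. *IMA Journal of Numerical Analysis*, 37:407–443, 2017.

[11] L. Guo, J. Zhang, and G.-H. Lin. New results on constraint qualifications for nonlinear extremum problems and extensions. *Journal of Optimization Theory and Applications*, 163:737–754, 2014.

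[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[13] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[14] F. Oztoprak and R. Byrd. A noise tolerant SQP algorithm for inequality constrained optimization. arXiv:2604.14368, 2026.

[15] L. Qi and Z. Wei. On the constant positive linear dependence condition and its application to SQP methods. *SIAM Journal on Optimization*, 10:963–981, 2000.

[16] P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16:407–411, 1972.
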